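# A Sharp Threshold for Dispersing the Crowd in the Networked Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the efficient phase of the Minority Game, crowding makes the variance of the attendance of order $N^2$. Sparse links, along which agents follow their best-scoring neighbour, are known to reduce it. We determine how many agents must be connected to remove the crowd, for real histories of length $m$ and two random strategies per agent. As $N\to\infty$ and then $m\to\infty$, the required fraction is asymptotic to $1/\sqrt{\pi 2^m}$. For each fixed $m\ge3$ we construct a network of essentially this size, chosen with knowledge of the strategies and the initial history. With probability tending to one, it keeps the attendance at $(N\pm1)/2$ from step $N$ on. Conversely, let $\theta<1$, let $m$ be large and let $N\ge 8^m$. With high probability, every network that connects at most $\theta N/\sqrt{\pi2^m}$ agents leaves a variance of order at least $N^2/2^m$. Even dictating every action of that many agents leaves a variance of order at least $N^2/(m2^m)$.

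## I. Introduction

A population that competes for a limited resource can waste much of it when its members learn the same lesson at the same time. The Minority Game (MG) of Challet and Zhang [1] is the standard model of this effect. When the number $N$ of agents greatly exceeds the number $P=2^m$ of histories, the agents crowd into the momentarily best strategies [2]. Chan, Hui and Johnson [3], building on D'Hulst and Rodgers [4], described this regime by a strategy ranking theory that accounts for ties. Their expression for the variance behaves as $\sigma^2\simeq N^2/(4\pi P)$ for large $m$.

Ref. [3] also treats the networked model of Anghel *et al.* [5], in which each agent follows the best predictor in her neighbourhood. On a random graph a few links help and many links hurt, as explained by Lo *et al.* [6]. Other topologies have been simulated [7]. Anghel *et al.* asked whether a network can be fitted to a given population so that the volatility nearly vanishes. By random search they found good networks of mean degree 10–20 for $N=101$ and $m=2$. Johnson and Hui [8] raised the question of cost: how many links should a designer add, and where? The control of herding by pinning some agents has been studied in a different minority model [9]. We know of no published bound, in either direction, on how much of the population a network must reach in order to remove the crowd.

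In the present work we prove matching bounds. The threshold is the fraction

$$
u=\binom{2P}{P}4^{-P}\sim\frac1{\sqrt{\pi P}}. \tag{1}
$$

This number appears in Ref. [3] as the distance between the two innermost side peaks of the predicted attendance distribution. Below the threshold, no behaviour of the chosen agents can remove the crowd. Just above it, fixed links under the ordinary imitation rule give the smallest variance possible.

The construction uses several earlier ideas. Agents with two identical strategies are the best long-run predictors [4,6]. A group with a fixed strategy biases the game as the "producers" of Ref. [10] do. The periodic orbit in Sec. V is an Eulerian trail [11], generated as in a rotor-router walk [12]. The proofs concern the game itself and do not assume the strategy ranking theory.

## II. Model: The networked Minority Game

There are $N$ agents, with $N$ odd, and two actions $\pm1$. Let $B(t)$ be the sum of the actions at step $t$. The winning action is $-\operatorname{sgn}B(t)$. The history $\mu$ is the string of the last $m$ winning actions.

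Agent $i$ holds two strategies $a_i,b_i\in\{\pm1\}^P$, all drawn independently and uniformly. Let $v_\mu(t)$ be the sum of the winning actions at the occurrences of $\mu$ before step $t$. Then $v(0)=0$, and strategy $a$ has $a\cdot v$ virtual points. We call $|v_\mu|$ the *level* of $\mu$.

An agent's *prediction* is that of her better strategy. Put $\omega=(a+b)/2$, $\xi=(a-b)/2$ and

$$
\bar x(v,\mu)=\omega_\mu+\xi_\mu\operatorname{sgn}(\xi\cdot v),\qquad \operatorname{sgn}0=0 .
$$

The prediction equals $\bar x(v,\mu)$ unless $\xi\cdot v=0$ and $\xi_\mu\neq0$. In that case she *tosses* a fair coin.

Her *score* $U_i$ gains a point for each correct prediction and loses one for each wrong prediction. If she has lost $L_i$ tosses, then

$$
U_i=\max(a_i\cdot v,\;b_i\cdot v)-2L_i . \tag{2}
$$

Indeed, unequal virtual points differ by at least two, so the maximum moves with the score except at a toss, where it rises by one. This is the usual bookkeeping for following the leader [13].

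The agents occupy the vertices of a fixed undirected graph. Each plays the prediction of the highest-scoring agent among herself and her neighbours. We break ties uniformly at random. An agent is *connected* if she has a link, and *isolated* otherwise.

The fraction of agents playing $+1$ is $A=\frac12+B/(2N)$. As in Ref. [3], we measure its fluctuation about $\frac12$:

$$
\sigma^2=\liminf_{T\to\infty}\frac{N^2}{T}\sum_{t<T}\Big(A(t)-\frac12\Big)^2=\liminf_{T\to\infty}\frac1{4T}\sum_{t<T}B(t)^2 .
$$

Since $B$ is odd, $\sigma^2\ge1/4$.

## III. Analytical results: The threshold

We state the results here and defer the proofs to Secs. IV and V.

**Theorem 1.** *For every $0<\theta<1$ there are $c>0$ and $m_0$ such that the following holds for $m\ge m_0$ and $N\ge P^3$. With probability at least $1-e^{-\sqrt N}$ over the strategies, for every initial history and every set $R$ of at most $\theta uN$ agents:*

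*(a) Suppose the agents outside $R$ play their own predictions, while those in $R$ follow any rule that does not foresee future tosses. Then $\sigma^2\ge cN^2/(mP)$ almost surely.*

*(b) For every network whose connected agents lie in $R$, $\sigma^2\ge cN^2/P$ almost surely.*

The rule in (a) may use all the strategies, the whole past, and everybody's current prediction.

**Theorem 2.** *Fix $m\ge3$. From the strategies and the initial history one can choose a network with at most $(u+P2^{-P})N$ connected agents, and at most that many links, such that with probability tending to one as $N\to\infty$,*

$$
|B(t)|=1\quad\text{for all }t\ge N .
$$

Let $f_m$ be the infimum of the connected fractions with which networks can achieve $\sigma^2=o(N^2)$ in probability as $N\to\infty$. The theorems give

$$
\lim_{m\to\infty}f_m\sqrt{\pi2^m}=1 . \tag{3}
$$

The limit is the same if we demand $\sigma^2=1/4$. It is also the same if we replace the links by complete control of the chosen agents.

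Three remarks are in order. Firstly, ties explain why the bounds meet. Let $\mathbf 1=(1,\dots,1)$. For a random agent, $\xi\cdot\mathbf1+P$ is binomial with parameters $2P$ and $\frac12$. De Moivre's formula for the mean deviation gives $\mathbb E|\xi\cdot\mathbf1|=Pu$, and so

$$
\mathbb E\,[\xi_\mu\operatorname{sgn}(\xi\cdot\mathbf 1)]=u=\Pr(\xi\cdot\mathbf1=0). \tag{4}
$$

Thus when all levels are equal and nonzero, the net crowd is as large as the group of agents with tied strategies. By Eq. (2), tied agents who keep tossing lose score, so they can be drawn into an anticrowd.

Secondly, Theorem 1(b) shows that networks below the threshold cannot improve on the order $N^2/P$ found in Ref. [3]. Since a link has two ends, the least number of links that removes the crowd lies between $(\frac12-o(1))uN$ and $(1+o(1))uN$.

Thirdly, the construction connects about 21% of the agents for $m=3$ and 10% for $m=5$. It needs a population large enough to contain every pair of strategies many times, and it does not cover $m=1,2$.

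## IV. Below the threshold: The crowd persists

We first show that the agents in $R$ cannot raise the levels beyond a constant. We then show that bounded levels force a crowd.

Set

$$
\delta=\frac{1-\theta}3,\qquad K=\Big\lceil\frac1{1-\theta}\Big\rceil,\qquad M=2K+1,\qquad n=\lceil32\delta^{-2}\ln P\rceil .
$$

In this section $P\to\infty$, and constants depend only on $\theta$. An integer vector is *bounded* if its entries lie in $[-M,M]$.

We need population averages of four kinds of functions of an agent's strategies. These are $\bar x(y,\mu)$, the indicator of a toss at $(y,\mu)$, and the indicators of the events (6) and (10) below. Each is specified by at most $n$ bounded vectors, histories and signs, so there are $e^{O(P\ln P)}$ of them. By Hoeffding's inequality, a given average differs from its expectation by more than $P^{-0.6}$ with probability at most

$$
2e^{-NP^{-1.2}/2}\le 2e^{-N^{0.6}/2}.
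$$

Hence, with probability at least $1-e^{-\sqrt N}$, *all these averages are within $o(u)$ of their expectations*. Fix such a population and any $R$ with $|R|\le\theta uN$.

### A. Two estimates

A level $\ell\ge1$ is *popular* in a vector if at least $P^{2/3}$ entries have absolute value $\ell$.

**Lemma 1.** *Let $y$ be bounded, with at most $P$ entries. Put $X=\xi\cdot y$ and $V=\|y\|_2^2$. Then $\Pr(X=0)\ge1/(4\sqrt{V+1})$. For an interval $I$ of integers in a fixed finite range,*

$$
\Pr(X\in I)=(1+o(1))\frac{|I|}{\sqrt{\pi V}}, \tag{5}
$$

*provided that $|I|$ is a multiple of a popular level, or that two consecutive levels are popular.*

*Proof.* The characteristic function $\phi(\vartheta)=\prod_\lambda\cos^2(y_\lambda\vartheta/2)$ is nonnegative, so $0$ is a most likely value of $X$. The variance is $V/2$. By Chebyshev's inequality, at most $2\sqrt{2V}+1\le3\sqrt{V+1}$ values carry probability at least $3/4$. This proves the first claim.

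For Eq. (5), write

$$
\Pr(X\in I)=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\vartheta)\sum_{x\in I}e^{-ix\vartheta}\,d\vartheta .
$$

On $|\vartheta|\le\pi/M$ we have $\phi\le e^{-V\vartheta^2/4}$, and $\phi(z/\sqrt V)\to e^{-z^2/4}$. By dominated convergence, this range contributes the right side of Eq. (5).

Consider the remaining range. If a popular level $\ell$ divides $|I|$, the integrand is $O\big(|\sin(\ell\vartheta/2)|\,|\cos(\ell\vartheta/2)|^{2P^{2/3}}\big)$, whose integral is $O(P^{-2/3})$. If $\ell$ and $\ell+1$ are popular, then $|\cos(\ell\vartheta/2)\cos((\ell+1)\vartheta/2)|$ stays away from $1$, so $\phi$ is exponentially small in $P^{2/3}$. Both errors are $o(V^{-1/2})$, because $V\le M^2P$. ∎

Taking control of an agent is twice as effective when she would otherwise have joined the crowd. The next lemma limits how often a fixed set can enjoy this advantage, and it is responsible for the sharp constant.

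**Lemma 2.** *Let $\mu_1,\dots,\mu_n$ be distinct histories and $s_1,\dots,s_n$ signs. Let $y^1,\dots,y^n$ be bounded vectors such that each $y^k$ agrees with $y^n$ at $\mu_1,\dots,\mu_k$. Then $s_k\sum_{i\in R}\bar x_i(y^k,\mu_k)<\delta uN$ for some $k$.*

*Proof.* For a random agent and a fixed integer $z$, consider

$$
\sum_k s_k\big[\omega_{\mu_k}+\xi_{\mu_k}\operatorname{sgn}\big(z+\xi\cdot(y^k-y^n)\big)\big].
$$

Reveal her strategies first at all other histories, and then at $\mu_n,\mu_{n-1},\dots,\mu_1$. The sign in term $k$ is known before $\mu_k$ is revealed. The terms are therefore martingale differences bounded by $1$.

Apply Azuma's inequality and a union bound over the possible values $z$ of $\xi\cdot y^n$. The event

$$
H:=\sum_ks_k\bar x(y^k,\mu_k)\ge\delta n/2 \tag{6}
$$

has probability at most $(2MP+1)e^{-\delta^2n/8}=o(u)$. Only $o(uN)$ agents satisfy it, so

$$
\sum_{i\in R}H_i\le|R|\,\delta n/2+o(uN)\,n<n\,\delta uN. \qquad ∎
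$$

### B. The levels stay bounded

Suppose the current history $\mu$ has level $j\ge1$. Put $s=\operatorname{sgn}v_\mu$ and $X=\sum_{\lambda\ne\mu}\xi_\lambda v_\lambda$. Let $h$ be the least possible value of $s$ times an agent's prediction. Thus $h=-1$ at a toss and $h=s\bar x$ otherwise. Conditioning on $\xi_\mu$ and using the symmetry of $X$ gives

$$
\mathbb E\,s\bar x=\tfrac12\Pr(-j<X\le j),\qquad \mathbb E\,h=\tfrac12\Pr(|X|<j). \tag{7}
$$

**Lemma 3.** *Whatever the tosses and the actions of $R$, at all times $v$ is bounded and at most $P^{3/4}$ histories have level above $K$.*

*Proof.* Assume the statement before time $T$. Consider a step before $T$ that raises a level $j\ge K$ to $j+1$. At this step $sB<0$, so $\sum_{i\notin R}h_i<|R|$. Hence

$$
|R|\ge s\sum_{i\in R}\bar x_i(v,\mu)\ge\sum_{i\in R}h_i\ge N\big[\tfrac12\Pr(|X|<j)-\theta u-o(u)\big]. \tag{8}
$$

Apply Lemma 1 to $v$ with entry $\mu$ removed. If no level up to $K$ were popular, then $V=O(P^{3/4})$ and $\Pr(X=0)/u\to\infty$, contradicting Eq. (8). Let $\ell$ be the largest popular level up to $K$. Then $V\le(1+o(1))\ell^2P$. Each block of $\ell$ consecutive integers in $(-j,j)$ therefore has probability at least $(1-o(1))u$.

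If $j=M$, there are four disjoint such blocks. Eq. (8) then gives $\theta\ge2-\theta-o(1)$, which is false. So $v(T)$ is bounded.

Suppose next that $j+1$ is popular. If $j>\ell$, there are two disjoint blocks. Otherwise $j=\ell=K$, and two consecutive levels are popular. In both cases

$$
\tfrac12\Pr(|X|<j)\ge\Big(1-\frac1{2K}-o(1)\Big)u .
$$

The quantity $s\bar x(v,\mu)$ does not decrease when the level of $\mu$ rises. So the vector $y$ just after the step satisfies

$$
s\sum_{i\in R}\bar x_i(y,\mu)\ge\delta uN . \tag{9}
$$

Let $q_j$ be the largest number of histories simultaneously at level $j$ or higher, up to time $T$. We have $q_{M+1}=0$. Fix $K<j\le M$ and a time $t\le T$ attaining $q_j$. For each of these $q_j$ histories, mark its last rise from $j-1$ to $j$ before $t$. From then until $t$, its entry of $v$ keeps its sign and has level at least $j$.

Discard the earliest $\lceil P^{2/3}\rceil+q_{j+1}$ marked steps. At each remaining step the level $j$ is popular, so Eq. (9) holds.

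Say that two remaining steps conflict if the history of the earlier one has level above $j$ at the later one. A step conflicts with at most $q_{j+1}$ earlier steps. Greedy colouring thus divides the steps into $q_{j+1}+1$ classes without conflicts. Any $n$ steps of one class, in chronological order, would satisfy the hypothesis of Lemma 2 with $y^k$ the vector just after the $k$th step. By Eq. (9), each class has fewer than $n$ members. Therefore

$$
q_j\le\lceil P^{2/3}\rceil+q_{j+1}+n(q_{j+1}+1).
$$

Descending from $j=M$ gives $q_{K+1}=O(P^{2/3}n^{K+1})<P^{3/4}$, which completes the induction. ∎

We now use the fact that the histories are real.

**Lemma 4.** *Every history occurs in any $r_0=3MmP$ consecutive steps. For $1\le J\le m$, the change $d$ in $v$ over any $2^{J-1}$ consecutive steps satisfies $\|d\|_1\ge2^{J-2}/J-2$.*

*Proof.* Take $r$ consecutive steps. Let $g_\mu$ count the occurrences of $\mu$, and let $d$ be the change in $v$. The winning action $\pm1$ follows $\mu$ exactly $(g_\mu\pm d_\mu)/2$ times. Counting arrivals at each history gives $g=\Pi g+f$, where $\Pi$ averages over the two predecessors of a history and

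$$
\|f\|_\infty\le2M+1,\qquad\|f\|_1\le\|d\|_1+2 .
$$

Thus $g-\Pi^Jg=\sum_{k<J}\Pi^kf$, and $\Pi$ increases neither norm. Each entry of $\Pi^Jg$ averages $2^J$ distinct entries of $g$.

Taking $J=m$ and $r=r_0$ gives $g_\mu\ge r_0/P-m(2M+1)>0$. If $r=2^{J-1}$, the entries of $\Pi^Jg$ are at most $1/2$. Since $g$ has integer entries,

$$
r/2\le\|g-\Pi^Jg\|_1\le J(\|d\|_1+2). \qquad ∎
$$

### C. The variance

Let $C_t$ be the sum of the coins tossed outside $R$ at step $t$. Given the past, $\mathbb E\,C_t^2\le N$. By the strong law for bounded martingale differences, the upper time averages of $C_t^2$ and $|C_t|$ are almost surely at most $N$ and $\sqrt N$.

*Proof of Theorem 1(a).* Call a step *crowded* if $|\sum_{i\notin R}\bar x_i|\ge(\theta+\delta)uN$. At such a step $|B|+|C_t|\ge\delta uN$, so $B^2\ge\frac12(\delta uN)^2-C_t^2$. Since $N=o(u^2N^2/m)$, it suffices to show that crowded steps have lower density of order at least $1/m$.

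Put $\rho(t)=\|v(t)\|_2^2/P\le M^2$ and $\eta=\delta/1000$. Take any $\lceil M^2/\eta\rceil+1$ consecutive windows of length $r_0$. The maximum of $\rho$ cannot rise by more than $\eta$ from every window to the next. So these windows contain an interval $[t,t+r_0)$ throughout which $\rho\le\rho(t)+\eta$. We find order $P$ crowded steps in this interval.

Suppose first that $\rho(t)\le1/400$. Then $V\le P/200$. Eq. (7) and Lemma 1 give $\mathbb E\,s\bar x\ge\frac12\Pr(X=0)\ge3u$ at every step with nonzero level. All these steps are crowded, and there are at least $(r_0-P)/2$ of them.

Suppose now that $\rho(t)>1/400$. At least $\eta P/M^2$ histories have $v_\mu(t)^2\ge\rho(t)-\eta>0$. At least $\eta P/M^3$ of them share a level $j$. Consider their first occurrences from time $t$ on, which lie in the interval by Lemma 4. Omit the last $\lceil P^{2/3}\rceil$ of these steps. At each remaining step $j$ is popular among the other histories, so Eqs. (5) and (7) give

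$$
\mathbb E\,s\bar x\ge(1-o(1))\,u\sqrt{\frac{\rho(t)-\eta}{\rho(t)+\eta}}\ge(1-0.8\,\delta-o(1))\,u .
$$

Since $1-2\delta=\theta+\delta$, the step is crowded unless $s\sum_{i\in R}\bar x_i\ge\delta uN$.

There are fewer than $n$ such exceptions. Otherwise list $n$ of them in reverse chronological order, and let $y^k$ be the vector just before the $k$th. None of $\mu_1,\dots,\mu_k$ has then occurred since time $t$. So $y^k$ agrees with $y^n$ at these histories, contradicting Lemma 2. ∎

*Proof of Theorem 1(b).* We count tosses. Call $t$ *good* if $\|v(t)\|_1\ge P/(9m)$. By Lemma 4 with $J=m$, at least one of $t$ and $t+P/2$ is good. Good times thus have lower density at least $1/2$.

Fix a constant $J$ with $2^{J-2}/J-2\ge(21M)^2$, and put $r=2^{J-1}$. For a good $t$, let $y=v(t)$, $y'=v(t+r)$ and $d=y'-y$. The quantity $\xi\cdot v$ moves by at most one per step. An agent must therefore toss during these $r$ steps if

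$$
(\xi\cdot y)(\xi\cdot y')\le0\quad\text{and}\quad\xi\cdot y'\ne0 . \tag{10}
$$

Condition on her entries at the histories that occur in these steps. Let $X$ be the contribution of the other histories to $\xi\cdot y$. These histories have a popular level, because $t$ is good. Event (10) says that $X$ lies in an interval of $|\xi\cdot d|$ integers within a fixed range. Shorten this interval to a multiple of the popular level. Lemma 1 then gives conditional probability at least $(|\xi\cdot d|-M)\,u/(2M)$.

By Khintchine's inequality and Lemma 4,

$$
\mathbb E|\xi\cdot d|\ge\tfrac13\|d\|_2\ge\tfrac13\|d\|_1^{1/2}\ge7M .
$$

So event (10) has probability at least $3u$, and at least $uN$ agents outside $R$ satisfy it. In the long run these agents make at least $uN/(2r)$ tosses per step. Of $q$ tosses made at step $t$, at least $(q-|C_t|)/2$ are lost.

Give each agent a gain of $+1$ when she wins and $-1$ when she loses. The gains in one step sum to $-|B|$. The highest score in her neighbourhood, herself included, changes by at least her gain. Her total gain is therefore at most $MP$, by Eq. (2) and Lemma 3. For an isolated agent it is at most $MP-2L_i$. Hence

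$$
\sum_{t<T}|B(t)|\ge2\sum_{i\notin R}L_i(T)-MPN .
$$

The lower time average of $|B|$ is thus at least $uN/(2r)-\sqrt N\ge uN/(3r)$. The Cauchy–Schwarz inequality gives $\sigma^2\ge u^2N^2/(36r^2)$. ∎

## V. Above the threshold: Networked agents

The network acts in three stages. The game first waits on a periodic orbit while the tied agents lose score. All levels then rise together, until the isolated agents stop switching strategies. Finally one agent per history holds the levels in place.

In this section $m\ge3$ is fixed. "With high probability" (w.h.p.) refers to $N\to\infty$.

### A. The waiting orbit

For every $m$ there is a linear feedback function $F$ over $\mathrm{GF}(2)$ whose shift register fixes $0^m$ and has one cycle through all other strings [14]. Since $1^m$ is not fixed, $F(1^m)=0$. Complementing all bits then shows that $F+1$ fixes $1^m$ and has one cycle through all other strings.

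Exchange the values of $F$ and $F+1$ at $0^m$ and $10^{m-1}$. The two successors of each history can now be called *up* and *down*, with these properties:

- The up moves form one cycle through all $P$ histories.
- The down moves fix the two constant histories and form one cycle through the other $P-2$.

At each history, relabel the actions so that the up move is $+1$. This preserves $|B|$ and the law of the strategies.

The *waiting orbit* is the path with winning action $+1$ when $v_\mu=0$ and $-1$ when $v_\mu=1$. After $P$ steps, or $P+2$ if the initial history is constant, it reaches $v=\mathbf1$ at a nonconstant history $\mu_*$. It then has period $2P$. In each period it goes once round the down cycle and once round the up cycle, with a down step inserted at each constant history. In this periodic part, at least two entries of $v$ always equal $1$.

Call a step *critical* if $v_\mu=1$ and $v$ has at most one zero. Let $Z$ consist of $\mu_*$, its down successor, and the two histories before $\mu_*$ on the up cycle. At a critical step, the current history and the zero, if any, lie in $Z$. This is clear on the down cycle. At a constant history it holds because the next two histories on the up cycle are nonconstant.

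The history $\mu_*$ is critical only when $v=\mathbf1$. Since $P\ge8$, we can fix distinct histories $\nu,\nu'\notin Z$.

### B. The network

W.h.p. each ordered pair of strategies is held by $4^{-P}N+O(N^{0.6})$ agents. If this fails, take the empty network. Write $[\mu,\dots]$ for the strategy equal to $-1$ at the listed histories and $+1$ elsewhere.

We select disjoint groups of agents. Each agent gets a *target*, a vector with which we will compare her play.

1. **Anchors.** For each strategy $a$, take one agent holding $a$ twice. The anchor of $\mathbf1$ is the *root*, and the other anchors are linked to it. Their target is $\mathbf1$.

2. **Copiers.** Link every agent with $\xi\ne0$ and $\xi\cdot\mathbf1=0$ to the anchor of $-\mathbf1$. Her target is $-\mathbf1$.

3. **Brakes.** For each $\mu$, choose some $\lambda\ne\mu$ and one agent holding $\mathbf1$ and $[\lambda]$. Link her to $k=\lceil\ln N\rceil$ *advisers* holding $[\mu]$ and $[\mu,\lambda]$. Her target is $[\mu]$.

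4. **Gates.** Take $\lceil\log_2N\rceil$ agents for $\mu=\mu_*$, and $\lceil N^{2/3}\rceil$ for each other $\mu\in Z$, all holding $[\nu,\nu']$ twice. Link each to her own adviser holding $[\mu]$ and $-\mathbf1$. The gate's target is $[\mu]$.

5. **Trimmers.** For each $\mu$, take $N_\mu$ agents whose two strategies differ only at $\mu$. The target of each is her strategy with $-1$ at $\mu$. Link her to the anchor of that strategy.

All advisers are also linked to the root and have target $\mathbf1$. Everybody else is isolated and has target $\omega+\xi\operatorname{sgn}(\xi\cdot\mathbf1)$.

Before the trimmers are selected, Eq. (4) shows that the targets sum at each history to the odd number

$$
uN-(u-2^{-P})N+o(N)=2^{-P}N+o(N).
$$

Making an isolated agent a trimmer for $\mu$ lowers this sum by $2$ at $\mu$ only. There are $2^{-P}N+o(N)$ candidates. We can therefore choose $N_\mu=2^{-P-1}N+o(N)$ so that *the targets sum to exactly $-1$ at every history*.

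The numbers of connected agents and of links are both $(u-2^{-P}+P2^{-P-1})N+o(N)$, as Theorem 2 requires.

### C. Deviations from the targets

Suppose $v\ge0$ and the current history $\mu$ has $v_\mu\ge1$. The root has the highest possible score $\mathbf1\cdot v$, and anybody with this score predicts $+1$. So anchors and advisers play their targets. Copiers, trimmers and brakes can deviate only upwards.

For a gate belonging to history $\lambda$, her adviser's score exceeds her own by

$$
2(v_\nu+v_{\nu'}-v_\lambda-L), \tag{11}
$$

where $L$ counts the adviser's lost tosses. If the gate follows the adviser, she plays her target. Otherwise she deviates by $+2$ at $\lambda$, by $-2$ at $\nu$ and $\nu'$, and not at all elsewhere.

For the isolated agents, define

$$
\Delta_\mu(v)=\mathbb E\big[\xi_\mu\big(\operatorname{sgn}(\xi\cdot v)-\operatorname{sgn}(\xi\cdot\mathbf1)\big);\ \xi\cdot\mathbf1\ne0\big].
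$$

A connected agent with $\xi\cdot\mathbf1\ne0$ has $\xi\ge0$ or $\xi\le0$, so the integrand vanishes for her. The total deviation of the isolated agents is thus

$$
N\Delta_\mu(v)+O(N^{0.6}), \tag{12}
$$

provided that their tosses sum to $O(N^{0.6})$. It is *exactly zero* when $v$ lies in the cone

$$
\mathcal C=\{v:\ \xi\cdot v>0\text{ for all }\xi\in\{-1,0,1\}^P\text{ with }\xi\cdot\mathbf1>0\}.
$$

Note that $\Delta_\mu$ is a multiple of $4^{-P}$.

**Lemma 5.** *(a) If $v\in\{0,1\}^P$ and $v_\mu=1$, then $\Delta_\mu(v)\ge0$, strictly if $v$ has at least two zeros. (b) If $v_\mu$ is a smallest entry of $v$ and $v\notin\mathcal C$, then $\Delta_\mu(v)<0$.*

*Proof.* (a) By symmetry among the nonzero entries of $v$,

$$
\|v\|_1\,\Delta_\mu=\mathbb E\big[\,|\xi\cdot v|-(\xi\cdot v)\operatorname{sgn}(\xi\cdot\mathbf1);\ \xi\cdot\mathbf1\ne0\big].
$$

The integrand is nonnegative. It is positive when $\xi$ equals $-1$ at $\mu$, $+1$ at two zeros of $v$, and $0$ elsewhere.

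(b) Exchanging $\xi_\lambda$ and $\xi_\mu$ preserves the law of $\xi$ and the value of $\xi\cdot\mathbf1$. It lowers $\xi\cdot v$ by $(\xi_\lambda-\xi_\mu)(v_\lambda-v_\mu)$. Pairing each $\xi$ with its image gives $\Delta_\lambda\ge\Delta_\mu$. Hence

$$
P\Delta_\mu\le\sum_\lambda\Delta_\lambda=\mathbb E\big[(\xi\cdot\mathbf1)\operatorname{sgn}(\xi\cdot v)-|\xi\cdot\mathbf1|\big],
$$

which is negative outside $\mathcal C$. ∎

### D. Proof of Theorem 2

Draw in advance the random choices of every agent at every step. We specify a path of winning actions and compute all scores and actions along it. If $B$ has the required sign at every step, then by induction the game follows this path.

*The starting time.* On the waiting orbit, the adviser of a gate for $\lambda$ tosses exactly once, at the first step whose history is not $\lambda$. Call the gate *hesitant* if this toss is lost. W.h.p. between one third and two thirds of the gates for each history are hesitant.

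At a critical step with history $\lambda$, Eq. (11) equals $2(1-L)$. Each hesitant gate for $\lambda$ then follows her adviser with probability $1/2$, and the other gates for $\lambda$ do so surely.

Let $\tau$ be the first visit to $(\mathbf1,\mu_*)$ at which all gates for $\mu_*$ follow their advisers. Let $n_*$ be the number of full periods before $\tau$. The success probability per visit lies between $\frac12N^{-2/3}$ and $N^{-1/3}$. So w.h.p.

$$
N^{1/4}\le n_*\le N^{3/4}.
$$

The time $\tau$ depends only on these gates and their advisers. Our path follows the waiting orbit before $\tau$ and then makes up moves. By Hoeffding's inequality, the sums of other agents' coins used below are w.h.p. within $O(N^{0.6})$ of their means at all steps $t\le N$.

*Waiting.* There are four kinds of steps before $\tau$.

1. If $v_\mu=0$, then $\mathbb E\,\bar x=0$, so the predictions sum to $o(N)$. A copier plays her prediction or $-1$. A trimmer for another history plays her prediction. A trimmer for $\mu$ tosses, and her anchor's score is at least her own. She thus replaces a prediction $+1$ by $-1$ with probability at least $1/4$. Only $o(N)$ other agents are connected, so $B<0$.

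2. If $v_\mu=1$ and the step is not critical, Eq. (12) is positive and of order $N$ by Lemma 5(a). Only the $o(N)$ gates can deviate downwards, so $B>0$.

3. If the step is critical and $\mu\ne\mu_*$, Eq. (12) is at least $-O(N^{0.6})$. No gate deviates downwards, since $\mu\ne\nu,\nu'$. The hesitant gates for $\mu$ add an amount of order $N^{2/3}$, so $B>0$.

4. At $(\mathbf1,\mu_*)$ the isolated agents are on target, since $\mathbf1\in\mathcal C$. Nobody deviates downwards and some gate deviates upwards, so $B\ge-1+2>0$.

The game therefore follows the waiting orbit until $\tau$.

*Scores at time $\tau$.* Every trimmer tosses at least once per period. So does every copier, because her strategies are tied at $v=\mathbf1$. W.h.p. all of them have $L_i\ge n_*/3$ at time $\tau$.

A brake and her $k$ advisers have made the same number $n_*+O(1)$ of independent tosses. For the brake of $\mu$, put

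$$
\Lambda_\mu=L_{\rm brake}-\min L_{\rm adviser}.
$$

Since $k/\sqrt{n_*}\to0$, the Berry–Esseen theorem allows these counts to be compared with independent Gaussians of standard deviation $\sqrt{n_*}/2$. The maximum of $k$ standard Gaussians is $(1+o(1))\sqrt{2\ln k}$ in probability. Hence w.h.p.

$$
\Lambda_\mu=(1+o(1))\sqrt{\tfrac12 n_*\ln k}\quad\text{for all }\mu. \tag{13}
$$

Let $\Lambda_-$ and $\Lambda_+$ be the smallest and largest of these numbers.

From $\tau$ on, suppose that all entries of $v$ stay in $[1,\Lambda_++1]$. Then $\|v\|_1=o(n_*)$, so by Eq. (2) copiers and trimmers follow their anchors and play their targets. Brakes and advisers toss no more. The brake of $\mu$ outscores her best adviser by $2(v_\mu-\Lambda_\mu)$. At history $\mu$ she therefore plays her target $-1$ if $v_\mu<\Lambda_\mu$, and plays $+1$ if $v_\mu>\Lambda_\mu$. At other histories she is on target.

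*Rising.* We claim that the winning action is $+1$ from $\tau$ until $v=\Lambda_-\mathbf1$. Along the up cycle, the current entry $v_\mu$ is a smallest entry of $v$, and $v_\mu<\Lambda_-$. So all connected agents except possibly gates are on target.

If $v\notin\mathcal C$, then $B<0$ by Lemma 5(b) and Eq. (12).

If $v\in\mathcal C$, then $B\le-1$ provided that the gates for $\mu$, if any, follow their advisers. By Eq. (11), they do so unless $v_\nu=v_{\nu'}=v_\mu=1$. In that case no entry of $v$ equals $2$. Otherwise the vector $\xi$ with $+1$ at $\nu$ and $\nu'$, $-1$ at such an entry, and $0$ elsewhere would show that $v\notin\mathcal C$. Thus $v=\mathbf1$ and the time is $\tau$, when the gates follow their advisers by definition. This proves the claim.

*Holding.* The game reaches the box $[\Lambda_--1,\Lambda_++1]^P$ by time $\tau+P\Lambda_-<N$. For $v$ in this box and $\xi\cdot\mathbf1\ge1$, Eq. (13) gives

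$$
\xi\cdot v\ge\Lambda_--1-P(\Lambda_+-\Lambda_-+2)>0 .
$$

So the box lies in $\mathcal C$. Eq. (11) is also positive throughout it.

Everybody is therefore on target, except possibly the brake of the current history. It follows that $B=\pm1$. The entry $v_\mu$ rises when it is below $\Lambda_\mu$ and falls when it is above, so $v$ never leaves the box. This holds for all later random choices, and $|B(t)|=1$ for every $t\ge N$. ∎

## VI. Summary

We have determined, to leading order at large memory, how much of a very large population must be connected in order to remove its crowd. The fraction is $1/\sqrt{\pi2^m}$, which is also the fraction of agents whose strategies are tied when all levels are equal and nonzero. At any fixed proportion below this threshold, the variance stays of order $N^2$ even under complete control of the chosen agents. Just above it, a network designed from the strategies and the initial history attains $\sigma^2=1/4$. Three questions remain: the exact constant for the number of links, a matching construction for $N$ polynomial in $2^m$, and the best network chosen without seeing the strategies.
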